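# Strategyproof Service Region Commitment in Wireless Powered Spatial Crowdsourcing: Tight Bounds for Large Task Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wireless powered spatial crowdsourcing framework of Jiao et al., workers and platform budget their power for the largest possible distance between a worker's working area and the mobile base station. This distance would shrink if the platform first collected the working areas and then committed the base station to a small service region. We determine how well a strategyproof mechanism can do this, in the limit of a large task area. Rates and charging shares are fixed, working areas are rectangles of any aspect ratio, and the region may be any compact set above a minimum height. Let $N$ be the number of workers and $\alpha\ge2$ the path-loss exponent. For axis-parallel rectangles, a weighted median is optimal, with approximation ratio at most $2^{\alpha-1}$. If the rectangles may be tilted by any angle up to $\theta$, however small $\theta>0$ is, no mechanism beats handing the decision to the worker with the largest rate. With equal rates, the optimal ratio then equals $(1+(N-1)^{1/(\alpha-1)})^{\alpha-1}\ge N$. The lower bounds cover adjustable altitude, and they cover lotteries that are judged by their worst outcome.

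## I. Introduction

A mobile base station (BS) can both charge crowdsourcing workers and collect their data. Both links lose power as the $\alpha$-th power of distance, so every worker wants the BS nearby. Jiao et al. [1], [2] organize this market in two phases. In the first, worker $i$ knows only a working area $A_i$ in which it will operate. Being risk-averse, it plans for the largest distance $D_i$ between $A_i$ and the whole task area, and the platform's budget uses the same $D_i$. In the second phase, workers report exact locations and a median rule [3] places the BS. Its charging cost is shown in [1] to be within a factor $2^{\alpha/2}N^{\alpha/2-1}r_{\max}/r_{\min}$ of the optimum, where the $r_i$ are the rates.

The second phase is now well understood. On a line, the optimal deterministic ratio for the sum of $\alpha$-th powers of distances is $2^{\alpha-1}$ [4]. Goel and Hann-Caruthers [5] conjectured that the coordinate-wise median attains this value in the plane, and Chan, Lin and Wang [6] and Hastings [7] proved it. Weighted medians for aerial base stations appear in [8]. For related objectives, the median can be beaten by randomizing [9] or by lifting the facility into an extra dimension [10], [11].

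None of this reduces $D_i$. Workers crowded into one corner of the task area still plan for a BS in the opposite corner. The natural repair is to ask for the working areas and promise to keep the BS in a small *service region*. This raises two questions. First, does the median remain truthful when workers report areas? Second, if it does not, can the platform restore truthfulness at moderate cost by promising a larger region, flying higher, or drawing lots?

An example answers the first question. Two workers stand at $(-2,1)$ and $(2,1)$, and a third works somewhere on the road from $(-1,-1)$ to $(1,1)$. The median of the three centers is $(0,1)$, at squared ground distance $5$ from the far end of the road. If the third worker reports the road shifted one unit to the left, the median moves to $(-1,1)$ and that worst squared distance drops to $4$.

In this paper we answer the second question exactly, for fixed rates and large task areas. Let $w_i$ be worker $i$'s share of the total rate. Let $w_{\max}$ be the largest share, and let $w_{\rm maj}$ be the smallest total share of a set of workers holding at least one half. Put

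$$\Phi(\omega)=\Big(1+\big(\tfrac{1-\omega}{\omega}\big)^{1/(\alpha-1)}\Big)^{\alpha-1},\qquad 0<\omega<1. \tag{1}$$

This function is decreasing, with $\Phi(1/2)=2^{\alpha-1}$ and $\Phi(1/N)\ge N$. For axis-parallel rectangles, the optimal ratio tends to $\Phi(w_{\rm maj})$ as the task area grows. For rectangles with any positive range of tilts, it tends to $\Phi(w_{\max})$, the ratio of a dictator. The lower bound for tilted rectangles is our main contribution. The upper bounds are short arguments, and the one for the median extends [6], [7] to rectangles and arbitrary rates.

The closest earlier results come from social choice. Border and Jordan [12] showed that an arbitrarily small departure from separable quadratic preferences forces dictatorship, and Zhou [13] proved dictatorship for convex preferences. Both treat rules that select one point. Our domain contains no non-spherical quadratic preference, and our rules select sets. In fact, no dictatorship theorem holds here, since promising the set of all reported centers is strategyproof and anonymous.

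The impossibility theorems for set-valued rules of Duggan and Schwartz [14] and Benoît [15] allow unrestricted rankings, and they guard against more attitudes toward a set than pessimism. Pessimism alone is a weaker requirement. For example, with three alternatives and $N\ge4$, selecting those ranked first by at least a third of the voters is safe against pessimists and overrules any lone dissenter. Menon and Larson [16] study agents who report intervals on a line, under regret and very weak dominance rather than worst-case distance. We know of no earlier lower bound for pessimistic agents who report planar areas.

Section II sets up the model, and Section III analyzes the two optimal mechanisms. Section IV proves the lower bounds. Section V discusses their size and scope, and Section VI concludes.

## II. System Model: Service Region Commitment

The set of workers is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. The task area is $A_t=[-R,R]^2$, with $R\ge1$. We identify the ground with $\mathbb R^2\times\{0\}\subset\mathbb R^3$. The BS must stay at height at least $h\ge0$.

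### A. Planning distance

Worker $i$ has a private working area $A_i\subseteq A_t$. It is a rectangle with both sides of length at least $1$ and with *tilt at most* $\theta$. That is, it is an axis-parallel rectangle rotated by an angle in $[-\theta,\theta]$. Its center is $c_i$.

A *service region* is a nonempty compact set $S\subset\mathbb R^2\times[h,\infty)$. The planning distance is

$$D(A,S)=\max_{L\in A,\;y\in S}\|L-y\|.$$

We omit braces around single points. The quantity $D_i$ of [1] is $D(A_i,A_t\times\{h\})$. A lottery over BS positions, judged by its worst outcome, is represented by its support.

### B. Utility functions

As in the deployment step of [1], the rates $r_i>0$ and the total charging power $P_c>0$ are fixed and public. Worker $i$ receives $w_iP_c$, where $w_i=r_i/\sum_jr_j$. We write $w(J)=\sum_{i\in J}w_i$. The planning utilities in [1, Eqs. (9), (10)] become

$$u_i=w_iP_c-\frac{2^{r_i/B}-1}{g}\,D(A_i,S)^\alpha-b_ir_i,\qquad u_m=\varphi-\kappa P_c\,C(\mathbf A,S),$$

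where

$$C(\mathbf A,S)=\sum_{i\in\mathcal N}w_i\,D(A_i,S)^\alpha .$$

Here $B,g,b_i,\kappa$ are positive constants, and $\varphi$ is the value of the data. Thus worker $i$ minimizes $D(A_i,S)$, and the platform minimizes $C$. Let $\mathrm{OPT}(\mathbf A)=\min_SC(\mathbf A,S)$. A single point at height $h$ attains this minimum.

### C. The commitment procedure

The platform publishes a mechanism $\mathsf M$ and the workers report their areas $\mathbf A=(A_1,\dots,A_N)$. The platform is then bound to keep the BS in $\mathsf M(\mathbf A)$.

**Definition 1** (Strategyproofness). $\mathsf M$ is strategyproof if, for all $i$, $\mathbf A$ and $A_i'$,
$$D(A_i,\mathsf M(A_i,\mathbf A_{-i}))\le D(A_i,\mathsf M(A_i',\mathbf A_{-i})).$$

**Definition 2** (Ratio). $\mathsf M$ has ratio at most $\rho$ if $C(\mathbf A,\mathsf M(\mathbf A))\le\rho\,\mathrm{OPT}(\mathbf A)$ for all $\mathbf A$. The infimum of the ratios of strategyproof mechanisms is $\rho^*(\theta,R)$.

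In the form used in [1, Prop. 2], ratio $\rho$ means $u_m\ge\varphi-\rho(\varphi-u_m^{\rm OPT})$.

## III. Two Single-Point Deployment Mechanisms

Fix $\omega\in(0,1)$. Write $\Phi=\Phi(\omega)$, $\Lambda=\Phi\omega/(1-\omega)$ and $\tau=((1-\omega)/\omega)^{1/(\alpha-1)}$. Convexity of $t\mapsto t^\alpha$, with weights $1/(1+\tau)$ and $\tau/(1+\tau)$, gives

$$(s+t)^\alpha\le\Phi s^\alpha+\Lambda t^\alpha\qquad(s,t\ge0), \tag{2}$$

with equality when $t=\tau s$.

The DICT mechanism places the BS at height $h$ above the center of a fixed worker with the largest rate.

**Proposition 1.** *For every $\theta$, DICT is strategyproof and has ratio at most $\Phi(w_{\max})$.*

*Proof.* Let worker 1 be the dictator, $m$ the output and $\omega=w_{\max}$. Let $y$ be any point at height $h$, and put $\delta=\|y-m\|$. Averaging over two opposite corners of $A_1$ gives $D(A_1,y)^2\ge D(A_1,m)^2+\delta^2$. So the dictator gets its best outcome. The others have no influence, and DICT is strategyproof.

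Since $\alpha\ge2$ and $\Phi\ge1$, the same inequality gives
$$D(A_1,m)^\alpha\le\Phi D(A_1,y)^\alpha-\Phi\delta^\alpha .$$
For $i\ne1$, the triangle inequality and (2) give $D(A_i,m)^\alpha\le\Phi D(A_i,y)^\alpha+\Lambda\delta^\alpha$. In the weighted sum, the terms in $\delta^\alpha$ cancel. ∎

The WMED mechanism places the BS at $m=(m_1,m_2,h)$, where $m_k$ is the least $t$ with $w(\{i:c_{ik}\le t\})\ge1/2$. Note that $w_{\rm maj}<1$, because worker 1 or the set of all other workers has share in $[1/2,1)$.

**Proposition 2.** *For $\theta=0$, WMED is strategyproof and has ratio at most $\Phi(w_{\rm maj})\le2^{\alpha-1}$. The same holds if rectangles may degenerate to segments or points.*

*Proof.* If $A_i$ has half-sides $\ell_1,\ell_2$, then
$$D(A_i,m)^2=h^2+\sum_{k=1,2}(|m_k-c_{ik}|+\ell_k)^2 .$$
No worker can move a weighted median toward its own coordinate, so WMED is strategyproof.

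Put $\omega=w_{\rm maj}$. Let $y$ be an optimal point at height $h$, and let $v=y-m$. The sets $J_k=\{i:(c_{ik}-m_k)v_k\le0\}$ have share at least $1/2$, hence at least $\omega$.

Fix $i$. Choose a corner $p$ of $A_i$ farthest from $m$ such that $z=p-m$ satisfies $z_kv_k\le0$ whenever $i\in J_k$. Split $v=v'+v''$, where $v'$ keeps the coordinates $k$ with $i\in J_k$. Then
$$D(A_i,y)^2\ge\|z-v\|^2\ge\|z-v''\|^2+\|v'\|^2 .$$
Also $D(A_i,m)=\|z\|\le\|z-v''\|+\|v''\|$. By (2) and $\alpha\ge2$,

$$D(A_i,m)^\alpha-\Phi D(A_i,y)^\alpha\le\Lambda\|v''\|^\alpha-\Phi\|v'\|^\alpha. \tag{3}$$

Let $\xi=(\|v\|^\alpha-|v_1|^\alpha-|v_2|^\alpha)/2\ge0$ and $\gamma_k=|v_k|^\alpha+\xi$. The right side of (3) is at most
$$\Lambda\sum_{k:\,i\notin J_k}\gamma_k-\Phi\sum_{k:\,i\in J_k}\gamma_k .$$
Indeed, the two are equal if $i$ is in both sets or in neither. Otherwise the latter is larger by $(\Lambda-\Phi)\xi$, which is nonnegative because $\omega\ge1/2$. Summing with weights $w_i$,
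$$C(\mathbf A,m)-\Phi\,C(\mathbf A,y)\le\sum_k\gamma_k\big(\Lambda(1-w(J_k))-\Phi\,w(J_k)\big)\le0. \qquad∎$$

## IV. Lower Bounds for Arbitrary Service Regions

**Theorem 1.** *Fix $N\ge2$, $\alpha\ge2$, $h\ge0$, positive rates and $\theta\ge0$. Then*

$$\lim_{R\to\infty}\rho^*(\theta,R)=\begin{cases}\Phi(w_{\rm maj}),&\theta=0,\\[2pt] \Phi(w_{\max}),&\theta>0.\end{cases}$$

The proof has two main steps. We first show that a mechanism which beats the dictator lets $N-1$ workers overrule the remaining one exactly. We then show that tilted areas pass this power to smaller and smaller coalitions, until two workers can each overrule everybody else.

We use one standard fact, Blaschke's selection theorem: the nonempty compact subsets of a closed ball form a compact space in the Hausdorff metric. The function $D$ is continuous in this metric.

### A. The limit model

Let $u(\psi)=(\cos\psi,\sin\psi)$. Let $E_\theta$ be the set of horizontal unit vectors within angle $\theta$ of one of the four axis directions. In the *limit model*, $h=0$, the task area is $\mathbb R^2$, and a working area is a point or a segment with direction in $E_\theta$. Definitions 1 and 2 are unchanged.

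For the segment $A=[a-\ell e,\,a+\ell e]$ and any $y\in\mathbb R^3$,

$$D(A,y)^2=\ell^2+2\ell\,|\langle y-a,e\rangle|+\|y-a\|^2. \tag{4}$$

**Lemma 1.** *If $\liminf_{R\to\infty}\rho^*(\theta,R)<\rho$, then the limit model has a strategyproof mechanism with ratio at most $\rho$.*

*Proof.* Take $R_n\to\infty$ and strategyproof mechanisms $\mathsf M_n$ on $[-R_n,R_n]^2$ with ratio at most $\rho$. Put $\lambda_n=\sqrt{R_n}$.

For a segment $A$, let $A^{(n)}=\lambda_nA+Q$, where $Q$ is the unit square centered at $0$ with a side parallel to $A$. If $A$ is a point, take $Q$ axis-parallel. For large $n$ this is a legal report, and $\lambda_n^{-1}A^{(n)}\to A$.

For a profile $\mathbf A$, put $S_n=\lambda_n^{-1}\mathsf M_n(\mathbf A^{(n)})$. Scaling an optimal point for $\mathbf A$ by $\lambda_n$ and raising it to height $h$ shows that
$$\limsup_n\lambda_n^{-\alpha}\mathrm{OPT}(\mathbf A^{(n)})\le\mathrm{OPT}(\mathbf A).$$
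Hence the $S_n$ have bounded cost and lie in a common ball. Define $\mathsf M(\mathbf A)$ as their limit along one free ultrafilter, the same for all profiles. The inequalities in Definitions 1 and 2 pass to this limit. ∎

### B. What a coalition can enforce

Let $\mathsf M$ be strategyproof in the limit model. We use the option-set method of Barberà and Peleg [17].

Fix the points $x_i=(i,0)$ for $i\in\mathcal N$. For a proper subset $J\subset\mathcal N$, let $F_J(A)$ be the region chosen when each $j\in J$ reports $x_j$ and all other workers report $A$. Let $\mathcal T_J$ be the Hausdorff closure of the range of $F_J$, and let

$$O_J=\{a\in\mathbb R^2:\{a\}\in\mathcal T_J\}.$$

The set $O_J$ is closed. We write $J-j$ for $J\setminus\{j\}$.

**Lemma 2.** *Let $A$ be a report with midpoint $a$.*

1. *$D(A,F_J(A))\le D(A,T)$ for all $T\in\mathcal T_J$.*
2. *If $a\in O_J$, then $F_J(A)=\{a\}$.*
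3. *If $j\in J$ and $a\in O_{J-j}$, then $\|y-x_j\|\le\|a-x_j\|$ for all $y\in F_J(A)$.*

*Proof.* Change the reports outside $J$ from $A$ to $A'$, one worker at a time. By strategyproofness for a worker whose true area is $A$, no step decreases $D(A,\cdot)$. So $D(A,F_J(A))\le D(A,F_J(A'))$, and item 1 follows by continuity.

By (4), $a$ is the unique minimizer of $D(A,\cdot)$. This gives item 2.

For item 3, worker $j$ could report $A$ instead of $x_j$. By item 2, it would obtain $F_{J-j}(A)=\{a\}$. ∎

The next lemma is the key step. It turns a possibly large region into a single point, and it removes any altitude.

**Lemma 3** (Squeezing). *Let $j\in J$, $e\in E_\theta$ and $0\le s\le t$. Suppose that $O_{J-j}$ contains the segment from $x_j+se$ to $x_j+te$, and that some $T\in\mathcal T_J$ lies in the slab*
$$\{y:s\le\langle y-x_j,e\rangle\le t\}.$$
*Then $x_j+se\in O_J$.*

*Proof.* Move the origin to $x_j$. Put $\mu=(s+t)/2$ and $K=D(\mu e,T)^2$. Let $A_\ell$ be the segment from $(\mu-\ell)e$ to $(\mu+\ell)e$.

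By Lemma 2(1) and (4), every $y\in F_J(A_\ell)$ satisfies
$$2\ell\,|\langle y,e\rangle-\mu|\le\ell(t-s)+K,$$
so $\langle y,e\rangle\ge s-K/(2\ell)$. By Lemma 2(3), it also satisfies $\|y\|\le\mu$. Letting $\ell\to\infty$ along a subsequence, we obtain $T_1\in\mathcal T_J$ with
$$T_1\subseteq\{y:\langle y,e\rangle\ge s,\ \|y\|\le\mu\}.$$

The hypotheses now hold with $T_1$ and $\mu$ in place of $T$ and $t$. Repeating the argument gives $T_n\in\mathcal T_J$ with
$$T_n\subseteq\{y:\langle y,e\rangle\ge s,\ \|y\|\le s+2^{-n}(t-s)\}.$$
These caps shrink to the point $se$, so $T_n\to\{se\}$. ∎

Since $E_\theta=-E_\theta$, taking $s=t$ and $T=\{p\}$ gives the following rule.

> **Projection rule.** Let $j\in J$, $p\in O_J$ and $e\in E_\theta$. Let $q$ be the orthogonal projection of $p$ onto the line $x_j+\mathbb Re$. If $q\in O_{J-j}$, then $q\in O_J$.

A *sector about $x_j$* is a set $\{x_j+s\,u(\psi):s_0\le s\le s_1,\ \psi\in I\}$, where $0\le s_0<s_1$ and $I$ is a closed interval with $u(I)\subseteq E_\theta$. Its *outer arc* is the part with $s=s_1$.

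**Lemma 4** (Filling). *Let $j\in J$, and let $\Sigma\subseteq O_{J-j}$ be a sector about $x_j$. If $O_J$ contains a point of its outer arc, then $\Sigma\subseteq O_J$.*

*Proof.* Suppose $x_j+s_1u(\psi)\in O_J$, and let $\psi+\delta\in I$. Consider the points
$$p_i=x_j+s_1\cos^i(\delta/n)\,u(\psi+i\delta/n),\qquad 0\le i\le n .$$
Since $\cos^n(\delta/n)\to1$, they all lie in $\Sigma$ for large $n$. Each $p_{i+1}$ is the projection of $p_i$ onto a line through $x_j$ with direction in $E_\theta$. So $p_n\in O_J$ by the projection rule. Closedness gives $x_j+s_1u(\psi+\delta)\in O_J$, and the whole outer arc lies in $O_J$.

For the remaining points of $\Sigma$, apply Lemma 3 with $t=s_1$ and with $T$ the point of the outer arc on the same ray. ∎

### C. Beating the dictator overrules every worker

**Definition 3.** Worker $j$ is *overruled* if $x_j+se\in O_{\{j\}}$ for all $s\ge0$ and $e\in E_\theta$.

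**Proposition 3.** *If $\mathsf M$ has ratio at most $\rho<\Phi(w_j)$, then worker $j$ is overruled.*

*Proof.* If all workers report the same point $a$, the optimal cost is zero, so the output is $\{a\}$. Hence $O_\emptyset=\mathbb R^2$.

Now let $j$ report $x_j$, and let the others report $a=x_j+te$ with $t\ge0$. By the equality case of (2), some point between $a$ and $x_j$ has cost $(1-w_j)t^\alpha/\Phi(w_j)$. The region $T=F_{\{j\}}(a)$ costs at least $(1-w_j)D(a,T)^\alpha$. Therefore
$$D(a,T)\le\gamma t,\qquad\text{where }\gamma=(\rho/\Phi(w_j))^{1/\alpha}<1 .$$
So $T$ lies in the slab $(1-\gamma)t\le\langle y-x_j,e\rangle\le(1+\gamma)t$. Lemma 3 gives $x_j+(1-\gamma)te\in O_{\{j\}}$, and $t\ge0$ was arbitrary. ∎

### D. With tilt, some worker cannot be overruled

**Proposition 4.** *Let $0<\theta<\pi/4$. No strategyproof mechanism in the limit model overrules every worker.*

*Proof.* Suppose that $\mathsf M$ does. Define a wedge opening to the right and a small sector opening upward in the ground plane:

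$$W(x)=\{x+s\,u(\psi):s\ge0,\ |\psi|\le\theta\},$$
$$V_\eta(x)=\{x+s\,u(\tfrac\pi2+\psi):0\le s\le\eta,\ |\psi|\le\theta\}.$$

We prove the following claim by induction on $|J|$.

*Claim.* If $J$ is a nonempty proper subset of $\mathcal N$ and $j=\max J$, then $O_J\supseteq W(x_j)\cup V_\eta(x_j)$ for some $\eta>0$.

For $|J|=1$, this holds because $j$ is overruled. Let $|J|\ge2$, $k=\max(J-j)$ and $d=\|x_j-x_k\|>0$. By induction,
$$O_{J-j}\supseteq W(x_k),\qquad O_{J-k}\supseteq W(x_j)\cup V_\eta(x_j).$$
The wedge $W(x_k)$ contains $W(x_j)$ and a neighborhood of $x_j$. After decreasing $\eta$, we therefore have

$$W(x_j)\cup V_\eta(x_j)\subseteq O_{J-j}\cap O_{J-k}. \tag{5}$$

All the side conditions of the projection rule and of Lemma 4 below follow from (5).

*Step 1: the apex.* Since $x_j\in O_{J-j}$, Lemma 2(3) with $A=\{x_j\}$ gives $x_j\in O_J$.

*Step 2: the upward sector.* Choose $\psi\in(0,\theta]$ with $\eta':=d\sin\psi\le\eta$. The projection of $x_j$ onto the line $x_k+\mathbb R\,u(\psi)$ is
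$$p=x_j+\eta'\,u(\tfrac\pi2+\psi)\in V_\eta(x_j).$$
The projection rule for worker $k$ gives $p\in O_J$. The point $p$ lies on the outer arc of $V_{\eta'}(x_j)$. So Lemma 4 for worker $j$ gives $V_{\eta'}(x_j)\subseteq O_J$.

*Step 3: entering the wedge.* The projection of $x_j+\eta'u(\pi/2)$ onto the line $x_j+\mathbb R\,u(\theta)$ is $x_j+\eta'\sin\theta\;u(\theta)$. This point lies in $W(x_j)$, so the projection rule for worker $j$ puts it in $O_J$. Hence
$$\sigma:=\sup\{\|p-x_j\|:p\in O_J\cap W(x_j)\}>0 .$$
By Lemma 4 for worker $j$ and closedness, $O_J$ contains every point of $W(x_j)$ within distance $\sigma$ of $x_j$.

*Step 4: the wedge has no end.* Suppose $\sigma<\infty$. Then $q=x_j+\sigma u(0)$ lies in $O_J$ and in the interior of $W(x_j)$. Take a sector about $x_k$, with angles in $[-\psi_0,\psi_0]$, that has $q$ on its outer arc and is small enough to lie in $W(x_j)$. By Lemma 4 for worker $k$, the point
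$$q'=x_k+(d+\sigma)\,u(\psi_0)$$
lies in $O_J\cap W(x_j)$. But $\psi_0>0$, so
$$\|q'-x_j\|^2=\sigma^2+2d(d+\sigma)(1-\cos\psi_0)>\sigma^2 .$$
This contradicts the definition of $\sigma$. Thus $W(x_j)\subseteq O_J$, which proves the claim.

Apply the claim to $J=\{1,\dots,N-1\}$. Since $x_N\in W(x_{N-1})$, Lemma 2(2) gives
$$\mathsf M(x_1,\dots,x_N)=F_J(x_N)=\{x_N\}.$$
The hypotheses are unchanged if we reflect left and right and reverse the numbering of the workers. The same argument therefore gives $\mathsf M(x_1,\dots,x_N)=\{x_1\}$, a contradiction. ∎

Step 4 moves outward by alternating between the indifference circles of two workers. This idea is familiar from McKelvey's work on spatial majority voting [18].

Proposition 4 makes no reference to the platform's objective, so it also gives a purely axiomatic statement.

**Corollary 1.** *In the limit model with $\theta>0$, no strategyproof mechanism outputs $\{a\}$ whenever at least $N-1$ workers report the point $a$.*

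*Proof.* Restrict the reports so that $\theta<\pi/4$. Such a mechanism has $O_{\{j\}}=\mathbb R^2$ for every $j$, contrary to Proposition 4. ∎

### E. Proof of Theorem 1

Propositions 1 and 2 give the upper bounds for every $R$. Suppose that the lower limit of $\rho^*(\theta,R)$ is below the stated value. By Lemma 1, the limit model then has a strategyproof mechanism whose ratio $\rho$ is below that value.

Let $\theta>0$. By restricting the reports, we may assume $\theta<\pi/4$. Since $\Phi$ is decreasing, $\rho<\Phi(w_{\max})\le\Phi(w_j)$ for all $j$. By Proposition 3 every worker is overruled, which contradicts Proposition 4.

Let $\theta=0$. Split $\mathcal N$ into two nonempty groups with shares $w_{\rm maj}$ and $1-w_{\rm maj}$, and let each group submit a common report. This defines a two-worker mechanism with ratio at most $\rho$. It is strategyproof, by the one-at-a-time argument in the proof of Lemma 2.

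Both shares are at most $w_{\rm maj}$, so Proposition 3 shows that both workers are overruled. In particular, $x_2\in O_{\{1\}}$ and $x_1\in O_{\{2\}}$. By Lemma 2(2), the output at $(x_1,x_2)$ equals both $\{x_2\}$ and $\{x_1\}$, a contradiction. ∎

## V. Numerical Values and Discussions

The table evaluates Theorem 1 for equal rates and $N=50$, the population used in the experiments of [1]. The entries come from (1), and no simulation is involved.

| $\alpha$ | axis-parallel areas | any positive range of tilts |
|---|---|---|
| 2 | 2 | 50 |
| 3 | 4 | 64 |
| 4 | 8 | ≈ 101.1 |

Three ingredients combine to cause the loss. Removing any one of them restores a ratio independent of $N$.

- **Uncertain locations.** If workers know their exact locations, Proposition 2 applies. It replaces the factor in [1, Prop. 2] by $\Phi(w_{\rm maj})\le 2^{\alpha-1}$.
- **Tilt.** For axis-parallel areas, Proposition 2 again applies. The experiments of [1] use axis-parallel squares and belong to this case.
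- **Worst-case planning about the BS.** Suppose that all parties judge a lottery over BS positions by the expectation of $D^\alpha$. Make worker $j$ the dictator with probability $w_j$, which is strategyproof. Let $m_j$ be its chosen point and $y$ an optimal point. Since $\|m_j-y\|\le D(A_j,y)$, we have $D(A_i,m_j)^\alpha\le2^{\alpha-1}\big(D(A_i,y)^\alpha+D(A_j,y)^\alpha\big)$. Averaging over $i$ and $j$ gives ratio at most $2^\alpha$.

The theorem has the following limits.

- Lemma 1 is a compactness argument, so we obtain no rate of convergence in $R$.
- The proof uses long thin rectangles and an interval of tilts. It does not settle the case of squares only, or of finitely many tilts.
- Rates and charging shares do not respond to the reports.
- The region is binding and is evaluated by $D(A_i,S)$. Workers who trust a non-binding forecast of the BS position are outside the model.

## VI. Conclusion

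We have determined how far the worst-case planning distances of [1] can be reduced by eliciting working areas, for fixed rates and rectangular areas in a large task area. When all areas share the same axes, a weighted median is optimal among all strategyproof service-region mechanisms. When any interval of tilts is allowed, the optimal guarantee falls to that of a dictator, which is linear in the number of workers for equal rates. Larger regions, higher flight and lotteries judged by their worst outcome improve neither bound. Whether a bounded aspect ratio permits a guarantee independent of $N$ for tilted areas remains open.
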